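\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dist}{\mathrm{dist}}

\title{Three Axioms That Force a Medial Centrality\\ to Follow Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a medial centrality has to be told to follow shortest paths. We use the model of Ko\'sny and Skibski: non-negative centralities on directed multigraphs with one target node. We consider three properties, none of which mentions distance: out-twins can be merged, edges leaving the target are irrelevant, and reversing the graph changes nothing. We prove that, for a unit source other than the target, every measure with these properties vanishes outside the shortest paths and is proportional to Betweenness Centrality at each distance from the source. This gives a characterization of Betweenness by six independent axioms, five of which hold for Random Walk Betweenness. Assuming also additivity and the irrelevance of unreachable nodes, we describe all measures with the three properties. Apart from distances, the proportionality factor may depend on exactly one invariant, an integer polynomial extracted from the generating function of walks.
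\end{abstract}

\section{Introduction}

Medial centralities measure how much a node takes part in the traffic between other nodes~\cite{BE}. Each of them rests on a decision about the routes of this traffic. Betweenness~\cite{Freeman} and Stress~\cite{Shimbel} use shortest paths. Since real traffic is seldom that efficient, other measures use maximum flows~\cite{FBW}, random walks~\cite{Bloechl}, or all walks discounted by length~\cite{EHH}. The decision is usually treated as a modelling assumption, to be made before a measure is defined.

The known axiomatizations reflect this view. Ko\'sny and Skibski~\cite{KS} characterized Betweenness, Stress and Random Walk Betweenness in directed graphs with one target. They separate the first two measures from the third by two axioms. \emph{Symmetry} says that nothing changes if the edges are reversed and the source trades places with the target. \emph{Direct Link Domination} says that a node with an edge to the target has no use for its other edges. These axioms are of different kinds. Direct Link Domination is the shortest-path assumption itself, imposed next to the target. Symmetry says nothing about length, and it also holds for measures based on flows or on all walks.

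This raises a question. \emph{Is there a symmetric measure that shares the basic invariances of the random walk and gives credit to longer routes?}

We show that there is none, and that two invariances are enough to rule it out. These are \emph{Node Redirect}, which allows merging nodes with the same outgoing edges, and \emph{No Target Outlet}, which allows deleting edges that leave the target. Take any non-negative measure with these two properties and Symmetry, and a unit source other than the target. Theorem~\ref{thm:main} says that nodes outside the shortest paths get zero. It also says that all shortest paths count equally, so at each distance from the source the measure is a multiple of Betweenness. Thus a measure that credits longer routes must give up one of the three axioms. Each of the three ways of doing so occurs in a natural measure; see Table~\ref{tab:axioms}.

As a consequence, we characterize Betweenness with no axiom that prefers a shorter route (Theorem~\ref{thm:betweenness}). The six axioms are independent, and Symmetry is the only one that Random Walk Betweenness violates.

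Next, we determine how much freedom is left in the multiples. We add Additivity and a new axiom, \emph{Reachability}, which lets us discard nodes that no source can reach. The resulting class is described completely in Theorem~\ref{thm:class}. The multiple may depend on the distances to the source and the target, and on one integer polynomial, which we call the \emph{core}. The constant term of the core is the number of shortest paths, but its other coefficients record arithmetic information about longer walks.

This shows exactly what Direct Link Domination contributes. Suppose that we replace it, in the axioms for Betweenness from~\cite{KS}, by No Target Outlet and Reachability. Then the centralities for a unit source are still determined if and only if the number of shortest paths divides the number of walks of every length (Corollary~\ref{cor:divides}).

Finally, we consider Locality and Additivity, two of the common axioms of~\cite{KS}, in place of No Target Outlet. The conclusion of Theorem~\ref{thm:main} then holds on acyclic graphs, but not on all graphs (Theorem~\ref{thm:locality}).

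\begin{table}[t]
\centering
\begin{tabular}{l cc ccc}
\textbf{Axiom} & $B^t$ & $S^t$ & $RWB^t$ & $PB^t$ & $WB^t$\\
\midrule
Node Redirect    & \cmark & \cmark & \cmark & \xmark & \cmark\\
No Target Outlet & \cmark & \cmark & \cmark & \cmark & \xmark\\
Symmetry         & \cmark & \cmark & \xmark & \cmark & \cmark\\
\midrule
Additivity       & \cmark & \cmark & \cmark & \cmark & \cmark\\
Target Proxy     & \cmark & \cmark & \cmark & \cmark & \xmark\\
Delivery         & \cmark & \xmark & \cmark & \cmark & \xmark\\
Reachability     & \cmark & \cmark & \cmark & \cmark & \cmark\\
\end{tabular}
\caption{Betweenness, Stress, and measures based on random walks, simple paths and all walks.}
\label{tab:axioms}
\end{table}

\subsection{Related Work}

The closest work is~\cite{KS}, from which we take the model and most of the axioms. Node Redirect comes from the characterization of PageRank by W\k{a}s and Skibski~\cite{WS}. No Target Outlet is not an axiom in~\cite{KS}, but is derived there from each of the three systems. Our induction on the distance adapts Lemmas~7--9 of~\cite{KS}. (We use the numbering of the arXiv version.) That induction relies on Direct Link Domination at distance one and on Target Proxy in the inductive step. We have neither axiom, and replacing them is the main new part of the proof of Theorem~\ref{thm:main}.

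Other axiomatic studies test Betweenness against general axioms~\cite{BV}, or characterize broad families of measures built from nodal statistics~\cite{BJT}. Recent papers treat medial centralities in a framework for group centrality~\cite{KepS} and Flow Betweenness as a vitality index~\cite{KucS}. Variants of Betweenness that weight paths by length are discussed in~\cite{BE,Brandes}. We know of no earlier result that derives the restriction to shortest paths from these invariance axioms.

Several of our tools come from other fields. Merging twins is the state amalgamation of symbolic dynamics, and Lemma~\ref{lem:basis} uses Williams's decomposition of an elementary strong shift equivalence~\cite{Williams}. Passing between non-negative and integer matrices is a familiar method in that area~\cite{BS}. In control theory, the operations of Lemma~\ref{lem:signed} are state feedback and output injection~\cite{Morse}. The polynomial that they preserve is the determinant of Rosenbrock's system matrix~\cite{Rosenbrock}. Lemma~\ref{lem:series} uses the Kalman decomposition~\cite{Kalman} over the integers; see~\cite{BLS} for related results on equivalent automata.

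\section{Preliminaries}

A \emph{graph} $G=(V,E)$ is a finite directed multigraph, possibly with self-loops. We identify it with its adjacency matrix $A$, where $A_{uv}$ is the number of edges from $u$ to $v$. A \emph{walk} is a possibly empty sequence of consecutive edges, so there are $(A^k)_{st}$ walks of length $k$ from $s$ to $t$. A \emph{simple path} is a walk with no repeated node.

We write $\dist_{s,t}(G)$ for the distance from $s$ to $t$, and $\sigma_{s,t}(G)$ for the number of shortest paths. Of these, $\sigma_{s,t}(G,v)$ contain $v$, where end nodes count as contained. For $0\le i\le\dist_{s,t}(G)$, the \emph{level} $L_i$ is the set of nodes that occur after exactly $i$ steps on some shortest path from $s$ to $t$. Levels are disjoint, and every shortest path meets each of them once.

Two distinct nodes are \emph{out-twins} if their rows in $A$ are equal, and \emph{in-twins} if their columns are equal.

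\subsection{Our Setting}

Let $\G_t$ be the class of graphs in which every node can reach the \emph{target} $t$. Sources are described by weights $b:V\to\mathbb{R}_{\ge0}$. The weight function $\one^s$ is $1$ at $s$ and $0$ elsewhere.

\emph{Redirecting} $u$ into $v$ deletes all outgoing edges of $u$, passes its remaining incoming edges and its weight to $v$, and removes $u$.\footnote{This is the operation defined in~\cite{WS}. The formula printed in the arXiv version of~\cite{KS} keeps the self-loops of $u$, which counts them twice. Random Walk Betweenness would then violate Node Redirect (take the edges $(u,u),(v,u),(u,t),(v,t)$ and $b=\one^u$), so we regard that as a misprint.}

\subsection{Centralities}

A \emph{t-centrality} $F$ gives a number $F^t_v(G,b)\ge0$ for every target $t$, graph $G\in\G_t$, weights $b$ and node $v$. Non-negativity is part of the definition, and our proofs depend on it.

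The five measures in Table~\ref{tab:axioms} are linear in $b$. Their values at $v$ for $b=\one^s$ are as follows.
\begin{itemize}
\item \emph{t-Betweenness} $B^t$ is $\sigma_{s,t}(G,v)/\sigma_{s,t}(G)$, and \emph{t-Stress} $S^t$ is $\sigma_{s,t}(G,v)$.
\item \emph{t-Random Walk Betweenness} $RWB^t$ is the expected number of visits to $v$ of a walk that starts at $s$, chooses outgoing edges uniformly at random, and ends on reaching $t$.
\item \emph{t-Path Betweenness} $PB^t$ is the fraction of simple paths from $s$ to $t$ that contain $v$.
\item \emph{t-Walk Betweenness} $WB^t$ is $\sum_{i,j\ge0}(A^i)_{sv}(A^j)_{vt}/(i+j)!$, in the spirit of~\cite{EHH}.
\end{itemize}

\begin{example}\label{ex:triangle}
Take the graph with edges $(s,t),(s,v),(v,t)$ and $b=\one^s$. Node $v$ gets $0$ from $B^t$ and $S^t$. It gets $1/2$ from each of $RWB^t$, $PB^t$ and $WB^t$.
\end{example}

\begin{definition}
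Let $G\in\G_t$, $s\ne t$ and $d=\dist_{s,t}(G)$. A t-centrality $F$ is \emph{geodesic} on $(G,s,t)$ if there are $h_0,\dots,h_d\ge0$ such that
\[
F^t_v(G,\one^s)=h_i\cdot\frac{\sigma_{s,t}(G,v)}{\sigma_{s,t}(G)}\quad\text{for all }v\in L_i,\ 0\le i\le d,
\]
and $F^t_v(G,\one^s)=0$ for every node $v$ that lies on no shortest path from $s$ to $t$.
\end{definition}

The number $h_i$ is then the total centrality of level $i$. It may depend on $(G,s,t)$.

\section{Axioms That Force Shortest Paths}

In all axioms, $t$ is any target and $G$ is any graph in $\G_t$. The weights are arbitrary unless specified.

\begin{axiom}
(Node Redirect) If $u,v\neq t$ are out-twins, then after redirecting $u$ into $v$ the centrality of $v$ is $F^t_u(G,b)+F^t_v(G,b)$, and all other centralities are unchanged.
\end{axiom}

\begin{axiom}
(No Target Outlet) Deleting an outgoing edge of $t$ changes no centrality.
\end{axiom}

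\begin{axiom}
(Symmetry) If the reversed graph $G^R$ belongs to $\G_s$, then $F^s_v(G^R,\one^t)=F^t_v(G,\one^s)$ for every node $v$.
\end{axiom}

Node Redirect treats two nodes that offer the same continuations as one node. As in~\cite{KS}, either of them may be a source. No Target Outlet says that a journey is over once it reaches the target. Symmetry says that the return trip in the reversed graph uses the nodes in the same way.

\begin{theorem}\label{thm:main}
A t-centrality that satisfies Node Redirect, No Target Outlet and Symmetry is geodesic on $(G,s,t)$ for every $G\in\G_t$ and every $s\ne t$. None of the three axioms can be omitted.
\end{theorem}

\begin{proof}[Sketch of the proof]
The full proof is in Appendix~\ref{app:main}. It has four steps.
\begin{itemize}
\item An out-twin of the source has centrality zero. Indeed, it can be cloned any number of times without changing the total centrality (Lemma~\ref{lem:twin}).
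\item Hence any node can be given copies of the outgoing edges of $s$, or of the incoming edges of $t$, without changing any centrality (Lemma~\ref{lem:copy}).
\item If $s$ has an edge to $t$, these operations make all multiplicities as large as we like. This lets us extend the measure to graphs with \emph{negative} multiplicities, while its values stay non-negative (Lemma~\ref{lem:signed}). We then split a node into three twins whose incoming edges are multiplied by $1$, $1$ and $-1$. Any twin cancels against one of opposite sign, so all three have centrality zero (Lemma~\ref{lem:dist1}).
\item For larger distances we use induction over all measures at once. Appending an edge to the target turns one admissible measure into another (Lemma~\ref{lem:tail}), and this shortens the distance by one (Lemmas~\ref{lem:short} and~\ref{lem:any}).\qedhere
\end{itemize}
\end{proof}

\section{Axiomatization of t-Betweenness Centrality}

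To fix the numbers $h_i$ we use two axioms from~\cite{KS} and one normalization.

\begin{axiom}
(Additivity) $F^t_v(G,b+b')=F^t_v(G,b)+F^t_v(G,b')$ for every node $v$.
\end{axiom}

\begin{axiom}
(Target Proxy) Suppose that $b(t)=0$ and that, for some $p\neq t$, a single edge $(p,t)$ is both the only edge leaving $p$ and the only edge entering $t$. Identify $t$ with $p$, keeping all edges, and make $p$ the target. Then the centralities of all nodes in $V-\{t\}$ are unchanged.
\end{axiom}

\begin{axiom}
(Delivery) $F^t_t(G,b)=\sum_{s\in V}b(s)$.
\end{axiom}

Delivery says that whatever is sent arrives exactly once. It puts no condition on the route.

\begin{theorem}\label{thm:betweenness}
A t-centrality satisfies Additivity, Node Redirect, No Target Outlet, Target Proxy, Delivery and Symmetry if and only if it is t-Betweenness Centrality. The six axioms are independent, and t-Random Walk Betweenness satisfies the first five.
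\end{theorem}

\begin{proof}[Sketch of the proof]
By Theorem~\ref{thm:main}, the main task is to show that all $h_i$ equal $1$. Delivery gives this for the last level, and Symmetry for the first. Target Proxy reduces the other levels to a graph of smaller distance. The full proof is in Appendix~\ref{app:betweenness}.
\end{proof}

\section{Axiomatization of the Whole Class}

We now drop Target Proxy and Delivery and ask what the numbers $h_i$ can be. We use one more axiom, which holds for all the measures in Table~\ref{tab:axioms}.

\begin{axiom}
(Reachability) Let $C\subseteq V-\{t\}$ be a set of nodes of weight zero that no edge enters from outside. Then the nodes of $C$ have centrality zero, and deleting $C$ changes no other centrality.
\end{axiom}

For comparison, we also recall the remaining axioms that characterize t-Betweenness in~\cite{KS}. That characterization consists of these three, Additivity, Node Redirect, Target Proxy and Symmetry.

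\begin{axiom}
(Locality) If two weighted graphs in $\G_t$ have only the node $t$ in common, then in their sum every node other than $t$ keeps its centrality, and the two centralities of $t$ add up.
\end{axiom}

\begin{axiom}
(Direct Link Domination) If $(v,t),(v,u)\in E$ and $u\ne t$, then deleting the edge $(v,u)$ changes no centrality.
\end{axiom}

\begin{axiom}
(Atom $1$-$1$) If $G$ consists of $k\ge1$ parallel edges from $s\neq t$ to $t$, then $F^t_s(G,\one^s)=F^t_t(G,\one^s)=1$.
\end{axiom}

\subsection{The Core Polynomial}

Let $\Q=1+z\Z[z]$ be the set of integer polynomials with constant term $1$. Let $\K$ be the set of integer polynomials with positive constant term that have no factor in $\Q$ other than $1$. By Cramer's rule, the \emph{walk series} from $s$ to $t$ is
\begin{equation}\label{eq:cramer}
W_{s,t}(z)=\sum_{k\ge0}(A^k)_{st}\,z^k=\frac{P(z)}{\det(I-zA)},
\end{equation}
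where $P$ is the cofactor of $I-zA$ obtained by deleting row $t$ and column $s$. The denominator is in $\Q$. Hence the lowest term of $P$ is $\sigma_{s,t}(G)z^d$, where $d=\dist_{s,t}(G)$.

\begin{definition}
Write $P/z^d$ as a product of irreducible elements of $\Z[z]$ with positive constant terms, and discard those with constant term $1$. The product of the remaining factors is the \emph{core} $K_{s,t}(G)\in\K$.
\end{definition}

By unique factorization, the core is the only $K\in\K$ such that
\begin{equation}\label{eq:core}
W_{s,t}=z^d\,K\,q_1/q_2\quad\text{for some }q_1,q_2\in\Q .
\end{equation}
Its constant term is $\sigma_{s,t}(G)$. It equals $1$ if the shortest path is unique, and in particular if $s=t$.

\begin{example}
Join $s$ to $t$ by two parallel edges and one path of length two. Then $W_{s,t}=2z+z^2$, and the core is $2+z$. After a second path of length two is added, $W_{s,t}=2z(1+z)$, and the core is $2$.
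\end{example}

\subsection{The Characterization}

In the formulas below, $[v=t]$ is $1$ if $v=t$ and $0$ otherwise. Terms with $\sigma_{s,t}(G,v)=0$ are omitted.

\begin{theorem}\label{thm:class}
A t-centrality satisfies Additivity, Node Redirect, No Target Outlet, Reachability and Symmetry if and only if
\begin{equation}\label{eq:class}
F^t_v(G,b)=c_t\,b(t)\,[v=t]+\sum_{s\ne t}b(s)\,h\bigl(\dist_{s,v}(G),\dist_{v,t}(G),K_{s,t}(G)\bigr)\,\frac{\sigma_{s,t}(G,v)}{\sigma_{s,t}(G)}
\end{equation}
for some constants $c_t\ge0$ and some function $h(i,j,K)=h(j,i,K)\ge0$ of integers $i,j\ge0$ with $i+j\ge1$ and of $K\in\K$. The constants and the function are unique, and every such measure satisfies Locality. Moreover:
\begin{itemize}
\item[(a)] Such a measure satisfies Target Proxy if and only if, for some $g:\K\to\mathbb{R}_{\ge0}$,
\begin{equation}\label{eq:g}
F^t_v(G,b)=\sum_{s\in V}b(s)\,g\bigl(K_{s,t}(G)\bigr)\,\frac{\sigma_{s,t}(G,v)}{\sigma_{s,t}(G)}.
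\end{equation}
\item[(b)] The measure~\eqref{eq:g} satisfies Direct Link Domination if and only if $g(K)=g(K(0))$ for all $K\in\K$.
\end{itemize}
\end{theorem}

\begin{proof}[Sketch of the proof]
The main task is to show that, at a given distance, two graphs with the same core have the same level totals. We reduce to distance one and allow negative multiplicities again. Merging twins then realizes every integer change of basis of determinant one (Lemma~\ref{lem:basis}). Together with Reachability, this connects any two graphs with the same walk series (Lemmas~\ref{lem:delete} and~\ref{lem:series}). Copying the outgoing edges of the source divides the series by an arbitrary element of $\Q$ (Lemma~\ref{lem:samecore}). The full proof is in Appendix~\ref{app:class}.
\end{proof}

The choice $g=1$ gives t-Betweenness, and $g(K)=K(0)$ gives t-Stress. Taking $h=1/(i+j)$, or $h=[i+j\le k]$, gives one-target versions of length-scaled and bounded-distance Betweenness~\cite{BE,Brandes}. The class also has less expected members.

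\begin{corollary}\label{cor:divides}
Let $\gamma_{s,t}(G)$ be the greatest common divisor of the numbers $(A^k)_{st}$, $k\ge0$. The measure
\begin{equation}\label{eq:gcd}
F^t_v(G,b)=\sum_{s\in V}b(s)\,\sigma_{s,t}(G,v)\big/\gamma_{s,t}(G)
\end{equation}
satisfies Locality, Additivity, Node Redirect, Target Proxy, Symmetry, Atom $1$-$1$, No Target Outlet and Reachability. All t-centralities with these eight properties agree on $(G,\one^s)$ if and only if $\sigma_{s,t}(G)$ divides $(A^k)_{st}$ for every $k$. In that case they agree with t-Betweenness.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:class}, the eight properties describe the measures~\eqref{eq:g} with $g(k)=1$ for every positive integer $k$, since $k$ parallel edges have core $k$. Elements of $\Q$ are invertible in $\Z[[z]]$. So by~\eqref{eq:core}, $\gamma=\gamma_{s,t}(G)$ is the greatest common divisor of the coefficients of $K=K_{s,t}(G)$. Hence~\eqref{eq:gcd} is one of these measures.

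If $\gamma=K(0)$, then $K/\gamma$ is a factor of $K$ in $\Q$. So $K$ is constant and $g(K)=1$. If $\gamma<K(0)$, then~\eqref{eq:gcd} gives the target more than $1$, and so differs from t-Betweenness.
\end{proof}

\section{Locality in Place of No Target Outlet}

Suppose that we simply delete Direct Link Domination from the system of~\cite{KS} and add nothing. The next theorem shows that shortest paths are still forced on acyclic graphs, but not in general.

\begin{theorem}\label{thm:locality}
A t-centrality that satisfies Locality, Additivity, Node Redirect and Symmetry is geodesic on $(G,s,t)$ for every acyclic $G\in\G_t$ and every $s\neq t$. There is a t-centrality that satisfies these axioms, Target Proxy and Atom $1$-$1$, and is not geodesic on some graph with self-loops.
\end{theorem}

\begin{proof}[Sketch of the proof]
An acyclic graph can be unfolded into internally disjoint paths. Attaching cycles to the target and splitting nodes creates any number of copies of a path that is not shortest, while the total centrality stays fixed. The counterexample rewards self-loops that cannot reach one another. The full proof is in Appendix~\ref{app:locality}.
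\end{proof}

\section{Conclusions}

In the directed one-target model, shortest paths need not be assumed. They follow from two invariances of the random walk together with Symmetry. Under Additivity and Reachability, longer walks can influence the result only through a scale factor, and only by way of the core polynomial.

Our proofs pass through graphs with parallel edges and cycles, even if the initial graph has neither. We do not know what happens if the axioms are imposed only on simple graphs, or only on undirected graphs. We also have not determined which numbers $h_i$ are possible without Reachability.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first restate the axioms in a form that treats the source and the target alike. We then prove the theorem in that form, and finish with the examples showing that each axiom is needed.

\subsection{Axioms \texorpdfstring{$\Rightarrow$}{=>} Shortest Paths}

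\begin{lemma}\label{lem:anon}
(Anonymity, \cite[Lemma~2]{KS}) Under Node Redirect, renaming a node other than the target changes no centrality.
\end{lemma}
\begin{proof}
Give the node $v$ a new out-twin $v'$ with zero weight and no incoming edges. Redirecting $v'$ into $v$ gives the original graph. Redirecting $v$ into $v'$ gives the renamed one.
\end{proof}

A \emph{network} is a triple $N=(A,s,t)$, where $A$ is a graph, $s\ne t$, and $t$ is reachable from $s$. Other nodes need not reach $t$. Nodes other than $s$ and $t$ are \emph{inner}. The \emph{distance} of $N$ is the distance from $s$ to $t$, and its \emph{mirror} is $N^*=(A^{\top},t,s)$.

To \emph{merge} a node $u$ into its out-twin $v$, add column $u$ to column $v$, and then delete row and column $u$. To merge $u$ into its in-twin $v$, add row $u$ to row $v$, and then delete row and column $u$. We call a merge \emph{additive} if $v$ receives the sum of the values of $u$ and $v$ and all other values are unchanged.

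\begin{definition}
A \emph{score} $\Phi$ gives a number $\Phi_v(N)\ge0$ for every network $N$ and node $v$, so that:
\begin{itemize}
\item[(S1)] $\Phi$ is invariant under isomorphisms of networks;
\item[(S2)] $\Phi(N)$ does not depend on row $t$ or on column $s$ of $A$;
\item[(S3)] merging an inner node into an out-twin other than $t$ is additive;
\item[(S4)] merging an inner node into an in-twin other than $s$ is additive.
\end{itemize}
\end{definition}

Row $t$ and column $s$ have no effect on the shortest paths from $s$ to $t$. If $\Phi$ is a score, then so is $\Phi^*$, defined by $\Phi^*(N)=\Phi(N^*)$. Thus each statement about all scores has a mirror version.

\begin{lemma}\label{lem:score}
(Score) If $F$ satisfies Node Redirect, No Target Outlet and Symmetry, then there is a score $\Phi=\Phi^*$ such that $\Phi_v(A,s,t)=F^t_v(A,\one^s)$ whenever $A\in\G_t$ and $s\neq t$.
\end{lemma}
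\begin{proof}
Let $A,A'\in\G_t$ differ only in row $t$ and column $s$. We claim that $F^t(A,\one^s)=F^t(A',\one^s)$. Choose $A''\ge A,A'$ that is positive in row $t$ and column $s$ and agrees with $A$ elsewhere. Raising row $t$ of $A$ to that of $A''$ changes nothing, by No Target Outlet. The graph is now strongly connected, so Symmetry applies to it, also after more edges are added. Raising column $s$ adds outgoing edges to the target of the reversed graph, so it changes nothing either. Hence $A$ and $A''$ have the same centralities. So do $A'$ and $A''$, which proves the claim.

For a network $N=(A,s,t)$, put $\Phi(N)=F^t(\hat A,\one^s)$, where $\hat A\in\G_t$ is any graph that agrees with $A$ outside row $t$ and column $s$. Such a graph exists, since we can add an edge from every node to $s$. By the claim, $\Phi$ is well defined and satisfies (S2). Taking $\hat A$ strongly connected gives $\Phi=\Phi^*$.

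For (S3), obtain $\hat A$ by adding one edge from every node to $s$. Out-twins remain out-twins, and merging them in $A$ and in $\hat A$ gives results that differ only in column $s$. So Node Redirect gives (S3), and $\Phi=\Phi^*$ gives (S4). Finally, Lemma~\ref{lem:anon} lets us rename any node other than $t$, and $\Phi=\Phi^*$ lets us rename $t$. This gives (S1).
\end{proof}

In the rest of this subsection, $\Phi$ is an arbitrary score.

\begin{lemma}\label{lem:twin}
(Source Twin) If an inner node $x$ of $N$ is an out-twin of $s$, then $\Phi_x(N)=0$.
\end{lemma}
\begin{proof}
For $n\ge0$, let $N_n$ be $N$ with $x$ replaced by clones $x_1,\dots,x_n$. Its matrix has entries $A_{\pi(y)\pi(y')}$, where $\pi$ sends each clone to $x$ and fixes the other nodes. Every clone is an out-twin of $s$. Merging a clone into $s$ and then restoring column $s$ simply deletes the clone. By (S2) and (S3), this adds its score to that of $s$ and preserves all other scores.

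Deleting all clones but $x_i$ leaves a copy of $N$, so $\Phi_{x_i}(N_n)=\Phi_x(N)$. Deleting all of them gives
\[
\Phi_s(N_0)=\Phi_s(N_n)+n\,\Phi_x(N)\ge n\,\Phi_x(N).
\]
As $n$ is arbitrary, $\Phi_x(N)=0$.
\end{proof}

\begin{lemma}\label{lem:copy}
(Copying) Adding row $s$ to the row of an inner node changes no score. Neither does adding column $t$ to the column of an inner node.
\end{lemma}
\begin{proof}
The second statement is the mirror of the first. Let $u$ be an inner node. Add a node $x$ with
\[
A_{xy}=A_{sy},\qquad A_{yx}=A_{yu}\quad(y\in V),\qquad A_{xx}=A_{su}.
\]
Then $x$ is both an out-twin of $s$ and an in-twin of $u$. Its score is zero by Lemma~\ref{lem:twin}, so neither merge changes the score of any old node. Merging $x$ into $s$ gives $N$, up to column $s$. Merging $x$ into $u$ gives $N$ with row $s$ added to row $u$.
\end{proof}

Let $N^+$ be $N$ with a new target $t^+$ and a single new edge $(t,t^+)$. Put $\Phi^+_v(N)=\Phi_v(N^+)$ for the nodes $v$ of $N$.

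\begin{lemma}\label{lem:tail}
(Tail) $\Phi^+$ is a score.
\end{lemma}
\begin{proof}
Property (S1) and the independence of column $s$ are inherited from $\Phi$. Adding an edge $(t,u)$ with $u\ne s$ to $N$ amounts to adding column $t^+$ to column $u$ in $N^+$. By Lemma~\ref{lem:copy} this changes no score, so (S2) holds. Out-twins other than $t$, and all in-twins, remain twins in $N^+$. The merges in (S3) and (S4) commute with appending $t^+$, so these properties are inherited too.
\end{proof}

By (S2), we may take row $t$ and column $s$ to be zero. We then write $N=(\sigma,\lambda,M,\rho)$. Here $\sigma=A_{st}$, and $M$ is the adjacency matrix of the set $U$ of inner nodes. The row vector $\lambda$ counts the edges from $s$ to $U$, and the column vector $\rho$ counts the edges from $U$ to $t$.

A \emph{signed network} is such a quadruple with arbitrary integer entries, except that $\sigma>0$. Signed networks with no negative entry are exactly the networks of distance one. For a column vector $\alpha\in\Z^U$ and a row vector $\beta\in\Z^U$, put
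\[
N[\alpha,\beta]=\bigl(\sigma,\ \lambda+\sigma\beta,\ M+\alpha\lambda+\rho\beta+\sigma\alpha\beta,\ \rho+\sigma\alpha\bigr).
\]
This adds $\alpha_u$ times row $s$ to each inner row $u$, and then $\beta_u$ times column $t$ to each inner column $u$. We have $N[\alpha,\beta][\alpha',\beta']=N[\alpha+\alpha',\beta+\beta']$.

\begin{lemma}\label{lem:signed}
(Signed Networks) The values of $\Phi$ on networks of distance one extend to all signed networks. The extension is non-negative and invariant under isomorphisms. It satisfies $\Phi(N[\alpha,\beta])=\Phi(N)$, and merging two inner out-twins or two inner in-twins is additive.
\end{lemma}
\begin{proof}
The inner matrix of $N[\alpha,\beta]$ is
\[
\bigl((\rho+\sigma\alpha)(\lambda+\sigma\beta)+\sigma M-\rho\lambda\bigr)/\sigma .
\]
So $N[\alpha,\beta]$ has no negative entry when all entries of $\alpha$ and $\beta$ are large. Define $\Phi(N)=\Phi(N[\alpha,\beta])$ for any pair $(\alpha,\beta)$ for which $N[\alpha,\beta]$ has no negative entry. By Lemma~\ref{lem:copy}, increasing entries of such a pair does not change the value. Any two pairs have a common upper bound, so the definition is consistent. Non-negativity and the two invariances follow at once.

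Let $u,v$ be inner out-twins, and choose large $\alpha,\beta$ with $\alpha_u=\alpha_v$. Then $u,v$ are out-twins in $N[\alpha,\beta]$. Merging $u$ into $v$ there gives $N_1[\alpha',\beta']$, where $N_1$ is the result of the same merge in $N$. The vectors $\alpha',\beta'$ are the restrictions of $\alpha,\beta$, except that $\beta'_v=\beta_u+\beta_v$. So additivity follows from (S3). For in-twins, choose $\beta_u=\beta_v$ and use (S4).
\end{proof}

\begin{lemma}\label{lem:dist1}
(Distance 1) Every inner node of a signed network has score zero.
\end{lemma}
\begin{proof}
Fix an inner node $v$ of $N$. For integers $c_1,\dots,c_m$, let $N(c_1,\dots,c_m)$ be $N$ with $v$ replaced by $v_1,\dots,v_m$. Its entry at $(y,y')$ is $c(y')A_{\pi(y)\pi(y')}$, where $\pi(v_i)=v$ and $c(v_i)=c_i$, while $\pi(y)=y$ and $c(y)=1$ for the other nodes. The nodes $v_i$ are out-twins, and merging two of them adds their coefficients. Also, $N(1)$ is a copy of $N$.

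In $N(1,0,0)$, merging $v_3$ into $v_1$ and merging $v_3$ into $v_2$ both give $N(1,0)$. Comparing the two resulting scores of $v_1$ shows that $v_3$ has score zero in $N(1,0,0)$. So does $v_2$, since swapping $v_2$ and $v_3$ is an automorphism. Therefore $\Phi_{v_2}(N(1,0))=0$.

In $N(1,1,-1)$, merging $v_3$ into $v_2$ gives $N(1,0)$. So the scores of $v_2$ and $v_3$ sum to zero. They are non-negative, hence both are zero. Swapping $v_1$ and $v_2$ is an automorphism, so $v_1$ has score zero as well. Merging all three nodes gives $\Phi_v(N)=0$.
\end{proof}

For a network $N=(0,\lambda,M,\rho)$ of distance $d\ge2$, let $N'=(\lambda\rho,\lambda,M,M\rho)$. Walks from $s$ to $t$ in $N'$ correspond to those in $N$, with the last two edges fused. So $N'$ has distance $d-1$, and its walk series is that of $N$ divided by $z$. Its levels $L_0,\dots,L_{d-2}$ are those of $N$, with the same numbers of shortest paths through their nodes. Its last level is $\{t\}$.

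\begin{lemma}\label{lem:short}
(Shortening) Let $N$ have distance $d\ge2$. If $v\ne t$ has no edge to $t$, then $\Phi_v(N)=\Phi^+_v(N')$. Moreover, $\sum_{v\ne t}\Phi_v(N)=\sum_{v}\Phi^+_v(N')$.
\end{lemma}
\begin{proof}
For each edge $e=(u,t)$, create an in-twin $x_e$ of $u$, and let $e$ start at $x_e$ instead of $u$. Merging each $x_e$ back into its $u$ gives $N$. On the other hand, each $x_e$ has just one outgoing edge, which ends at $t$. So these nodes are out-twins, and we can merge them into a single node $x$. This gives a copy of $(N')^+$, with $x$ in the role of $t$ and $t$ in the role of $t^+$.

All these merges are additive. They do not involve $t$, or any old node without an edge to $t$. Both claims follow.
\end{proof}

We call a score geodesic on a network if it satisfies the conditions in the definition of a geodesic t-centrality.

\begin{lemma}\label{lem:any}
(Any Distance) Every score is geodesic on every network.
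\end{lemma}
\begin{proof}
We use induction on the distance $d$, for all scores at once. For $d=1$ the levels are $\{s\}$ and $\{t\}$, and Lemma~\ref{lem:dist1} applies.

Let $d\ge2$. By Lemma~\ref{lem:tail} and the inductive assumption, $\Phi^+$ is geodesic on $N'$. Nodes in $L_0,\dots,L_{d-2}$ have no edge to $t$. So Lemma~\ref{lem:short} shows that $\Phi(N)$ is proportional to the number of shortest paths on each of these levels. It also shows that a node outside the shortest paths has score zero if it has no edge to $t$.

By the mirror argument, proportionality holds on each of $L_2,\dots,L_d$. Also, a node outside the shortest paths has score zero if it has no edge from $s$. A node with an edge from $s$ and an edge to $t$ lies on a shortest path. So all nodes outside the shortest paths have score zero, in every network of distance $d$.

The only case left is level $L_1$ when $d=2$. For each edge $e=(s,u)$, create an out-twin $y_e$ of $u$, and let $e$ end at $y_e$ instead of $u$. Then, for each edge $f=(y_e,t)$, create an in-twin $x_f$ of $y_e$, and let $f$ start at $x_f$ instead of $y_e$. The new network has distance two.

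Each $x_f$ has exactly one incoming edge, from $s$, and exactly one outgoing edge, to $t$. By (S1), all these nodes have the same score $c$. The other inner nodes lie on no shortest path, so they have score zero. Exactly $\lambda_u\rho_u$ of the nodes $x_f$ descend from $u$. Merging back gives $\Phi_u(N)=c\,\lambda_u\rho_u$, and $\lambda_u\rho_u$ is the number of shortest paths through $u$.
\end{proof}

Lemmas~\ref{lem:score} and~\ref{lem:any} prove the first statement of Theorem~\ref{thm:main}. We record one consequence for later use. Write $h^\Phi_i(N)$ for the total score of level $i$.

\begin{lemma}\label{lem:levels}
(Level Totals) If $N$ has distance $d\ge2$, then $h^\Phi_i(N)=h^{\Phi^+}_i(N')$ for $0\le i\le d-1$.
\end{lemma}
\begin{proof}
For $i\le d-2$, use the first claim of Lemma~\ref{lem:short}. By Lemma~\ref{lem:any}, the second claim says that the two sides have the same sum over $0\le i\le d-1$. This gives the case $i=d-1$.
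\end{proof}

\subsection{No Axiom Can Be Omitted}

\begin{lemma}\label{lem:lift}
(Walk Lifting) Let $G'$ be obtained from $G$ by redirecting $u$ into its out-twin $v$, where $u,v\neq t$. Let $\pi$ send $u$ to $v$ and fix the other nodes. For every $s$, there is a length-preserving bijection from the walks from $s$ to $t$ in $G$ to the walks from $\pi(s)$ to $t$ in $G'$, which acts on their nodes by $\pi$.
\end{lemma}
\begin{proof}
The outgoing edges of any node $x$ in $G$ can be matched with those of $\pi(x)$ in $G'$, so that an edge ending at $y$ is matched with one ending at $\pi(y)$. Apply these matchings step by step, and note that $\pi^{-1}(t)=\{t\}$.
\end{proof}

The measure $RWB^t$ satisfies Node Redirect~\cite[Lemma~14]{KS}, and it satisfies No Target Outlet by definition. The measure $PB^t$ satisfies No Target Outlet and Symmetry. Indeed, a simple path to $t$ uses no outgoing edge of $t$, and its reverse is a simple path. The measure $WB^t$ sums $1/k!$ over all visits to $v$ by walks of length $k$ from $s$ to $t$. So it satisfies Symmetry, and also Node Redirect by Lemma~\ref{lem:lift}. By Example~\ref{ex:triangle}, none of the three is geodesic on all graphs. This completes the proof of Theorem~\ref{thm:main}.

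\section{Proof of Theorem~\ref{thm:betweenness}}\label{app:betweenness}

\subsection{t-Betweenness \texorpdfstring{$\Rightarrow$}{=>} Axioms}

By Lemmas~1, 12 and~14 of~\cite{KS}, the measures $B^t$, $S^t$ and $RWB^t$ satisfy Node Redirect and Target Proxy, and $B^t$ and $S^t$ satisfy Symmetry. All three are linear in $b$ and ignore the outgoing edges of $t$. Delivery holds for $B^t$ because every shortest path contains $t$. It holds for $RWB^t$ because, with probability one, the random walk visits $t$ exactly once.

\subsection{Axioms \texorpdfstring{$\Rightarrow$}{=>} t-Betweenness}

Under Additivity, the map $x\mapsto F^t_v(G,x\cdot\one^s)$ is additive and non-negative, hence linear. Therefore
\begin{equation}\label{eq:linear}
F^t_v(G,b)=\sum_{s\in V}b(s)\,F^t_v(G,\one^s).
\end{equation}

\begin{lemma}\label{lem:proxy}
(Proxy) Let $F$ and $\Phi$ be as in Lemma~\ref{lem:score}. If $F$ satisfies Target Proxy, then $\Phi^+=\Phi$.
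\end{lemma}
\begin{proof}
Take a network $N$. By (S2) for $\Phi$ and $\Phi^+$, we may assume that $t$ has no outgoing edges and that every other node has an edge to $s$. Then the graph of $N^+$ is in $\G_{t^+}$, and Target Proxy applies to its edge $(t,t^+)$. Identifying $t^+$ with $t$ gives $N$ with a self-loop at $t$, which is irrelevant by (S2).
\end{proof}

Let $F$ satisfy the six axioms, and let $\Phi$ be its score. We show by induction on the distance $d$ that $h^\Phi_i(N)=1$ for all $i$. Delivery gives $h_d^\Phi(N)=1$, and $h_0^\Phi(N)=h_d^\Phi(N^*)=1$. This settles $d=1$. For $d\ge2$ and $i\le d-1$, Lemmas~\ref{lem:levels} and~\ref{lem:proxy} give $h^\Phi_i(N)=h^\Phi_i(N')=1$. By Theorem~\ref{thm:main}, $F^t(G,\one^s)=B^t(G,\one^s)$ whenever $s\ne t$.

For $s=t$, delete the outgoing edges of $t$ and append an edge $(t,t^+)$. Call the result $G^+$. By No Target Outlet, Target Proxy and the case just proved,
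\[
F^t_v(G,\one^t)=F^{t^+}_v(G^+,\one^t)=[v=t]=B^t_v(G,\one^t).
\]
Now~\eqref{eq:linear} shows that $F$ is t-Betweenness.

\subsection{Independence}

We need one more measure. Call two nodes \emph{incomparable} if neither is reachable from the other. Put $\ell_s(v)=A_{vv}$ if $v$ is reachable from $s$ and is incomparable with some node that has a self-loop and is reachable from $s$. Otherwise put $\ell_s(v)=0$. Define
\[
X^t_v(G,b)=B^t_v(G,b)+\sum_{s\in V}b(s)\,\ell_s(v).
\]

\begin{lemma}\label{lem:loops}
(Loop Measure) $X$ satisfies Locality, Additivity, Node Redirect, Target Proxy, Symmetry, Delivery and Atom $1$-$1$. It is not geodesic on some graph with self-loops.
\end{lemma}
\begin{proof}
t-Betweenness satisfies these axioms, so we only need to check the added term. Additivity and Atom $1$-$1$ are clear. Symmetry concerns graphs in which all nodes are reachable from the source, and reversal preserves self-loops and incomparability.

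A node reachable from $t$ is reachable from every node, so it is incomparable with none. This gives Delivery. It also gives Locality. Indeed, a source in one summand reaches the other summand only through $t$, and reachability within a summand is unchanged. In Target Proxy, neither $p$ nor $t$ is incomparable with any node, before or after they are identified. Reachability among the other nodes is unchanged, so that axiom holds too.

For Node Redirect, let $\pi$ be as in Lemma~\ref{lem:lift}. The merged node has $A_{vu}+A_{vv}=A_{uu}+A_{vv}$ self-loops. Let $y$ be a node with a self-loop. We claim that any node $x$ reaches $y$ if and only if $\pi(x)$ reaches $\pi(y)$. Walks project to walks, which gives one direction. Conversely, a walk from $\pi(x)$ to $\pi(y)$ lifts to a walk from $x$ that ends at $y$ or at an out-twin of $y$. Such a twin has an edge to $y$, since $y$ does. By the claim, the same self-loops are counted before and after redirecting.

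Finally, take the edges $(s,t),(s,x),(x,t),(s,y),(y,t)$ and one self-loop at each of $x$ and $y$. Then $X^t_x(G,\one^s)=1$, although $x$ is on no shortest path.
\end{proof}

Each of the following measures differs from t-Betweenness and satisfies the five axioms other than the one named.
\begin{itemize}
\item \emph{Additivity:} use $B^t$ if the total weight is $1$, and $RWB^t$ otherwise. The operations in the other axioms preserve the total weight, and Symmetry concerns only total weight $1$.
\item \emph{Node Redirect:} $PB^t$. Target Proxy holds because simple paths to $t$ from other nodes are simple paths to $p$ followed by the edge $(p,t)$.
\item \emph{No Target Outlet:} $X^t$.
\item \emph{Target Proxy:} give $t$ the total weight, and give every other node its own weight.
\item \emph{Delivery:} $S^t$.
\item \emph{Symmetry:} $RWB^t$.
\end{itemize}
This completes the proof of Theorem~\ref{thm:betweenness}.

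\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

We write $W(N)$ and $K(N)$ for the walk series and the core of a network. Formulas~\eqref{eq:cramer} and~\eqref{eq:core} define them for signed networks as well, with $d=1$. In the quadruple notation,
\[
W(N)=\sigma z+\sum_{k\ge0}\lambda M^k\rho\;z^{k+2}.
\]

\begin{lemma}\label{lem:core}
(Core) The core does not depend on row $t$ or column $s$. It is the same for $N$, $N^*$ and $N^+$, and also for $N'$ and $N[\alpha,\beta]$ when these are defined. For all $d\ge1$ and $K\in\K$, there are $G\in\G_t$ and $s$ with $\dist_{s,t}(G)=d$ and $K_{s,t}(G)=K$.
\end{lemma}
\begin{proof}
The cofactor $P$ does not involve row $t$ or column $s$. Passing to $N^*$, $N^+$ or $N'$ multiplies the walk series by $1$, $z$ or $z^{-1}$, respectively, so~\eqref{eq:core} gives the same core. For a signed network, $P$ is, up to sign, the determinant of
\[
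\begin{pmatrix}-z\sigma&-z\lambda\\-z\rho&I-zM\end{pmatrix}.
\]
Passing to $N[\alpha,\beta]$ adds multiples of the first row to the other rows, and of the first column to the other columns. So it preserves $P$.

Let $K=\sigma+a_1z+\dots+a_mz^m$. Take a path $s,x_1,\dots,x_m$, with multiplicity $\sigma$ from $s$ to $t$ and multiplicity $a_i$ from $x_i$ to $t$. This signed network $N$ has walk series $zK$. For large $\alpha,\beta$, the network $N[\alpha,\beta]$ has distance one and core $K$. Append $d-1$ edges at the target, and then add an edge from every node to $s$.
\end{proof}

\subsection{Formula \texorpdfstring{$\Rightarrow$}{=>} Axioms}

Let $F$ be given by~\eqref{eq:class}. Additivity is clear, and the term with $c_t$ satisfies all five axioms. For $s\ne t$, the term of $s$ can be read as follows: each shortest path gives $b(s)\,h(i,d-i,K)/\sigma_{s,t}(G)$ to the node it reaches after $i$ steps.

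Redirecting preserves the walk series, and so the core, and it maps shortest paths to shortest paths (Lemma~\ref{lem:lift}). This gives Node Redirect. Outgoing edges of $t$ affect neither the shortest paths nor the core, which gives No Target Outlet. Walks from a source of positive weight avoid the set $C$ in Reachability, so that axiom holds. Symmetry follows from $K(N^*)=K(N)$ and $h(i,j,K)=h(j,i,K)$.

Locality follows from these axioms. By Additivity, it is enough to treat the case in which the second summand has zero weights. Delete its edges that leave $t$, using No Target Outlet. Then delete its nodes other than $t$, using Reachability.

\subsection{Axioms \texorpdfstring{$\Rightarrow$}{=>} Formula}

We consider scores with one more property.
\begin{itemize}
\item[(S5)] Let $C$ be a set of inner nodes that no edge enters from outside, or that no edge leaves. Then deleting $C$ changes no other score.
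\end{itemize}
If $F$ satisfies Reachability, then the score from Lemma~\ref{lem:score} satisfies (S5). Indeed, adding an edge from every node to $s$ creates no edge entering $C$, which gives the first case. The second case follows from $\Phi=\Phi^*$. It is also immediate that (S5) passes from $\Phi$ to $\Phi^*$ and $\Phi^+$.

Fix any score $\Phi$ with (S5), and extend it by Lemma~\ref{lem:signed}. For signed networks, write $N\approx N_1$ if they have the same score at the source and the same score at the target. Merging inner twins and passing to $N[\alpha,\beta]$ both give equivalent signed networks.

\begin{lemma}\label{lem:basis}
(Change of Basis) If $Y$ is an integer matrix of determinant $1$ indexed by $U$, then
\[
(\sigma,\lambda,M,\rho)\approx(\sigma,\ \lambda Y,\ Y^{-1}MY,\ Y^{-1}\rho).
\]
\end{lemma}
\begin{proof}
The group of such matrices is generated by the matrices $Y=I+E_{uv}$ with $u\ne v$, where $E_{uv}$ is a matrix unit. So it is enough to treat these. Put $Z=Y^{-1}M$ and $\rho'=Y^{-1}\rho$. Add a node $x$, and let $\iota,\omega:U\cup\{x\}\to U$ be the identity on $U$, with $\iota(x)=u$ and $\omega(x)=v$. Consider the signed network with the same $\sigma$ and with
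\[
\tilde\lambda_y=\lambda_{\iota(y)},\qquad \tilde M_{yy'}=Z_{\omega(y)\iota(y')},\qquad\tilde\rho_y=\rho'_{\omega(y)}.
\]
Node $x$ is an in-twin of $u$, and merging it into $u$ gives $(\sigma,\lambda,YZ,Y\rho')=(\sigma,\lambda,M,\rho)$. It is also an out-twin of $v$, and merging it into $v$ gives $(\sigma,\lambda Y,ZY,\rho')$.
\end{proof}

For a signed network, ``no edge'' means that the corresponding entries are zero.

\begin{lemma}\label{lem:delete}
(Deletion) Let $C$ be a set of inner nodes of a signed network $N$ that no edge enters from outside, or that no edge leaves. Then $N\approx N-C$.
\end{lemma}
\begin{proof}
The two cases are mirrors of each other, so assume that no edge enters $C$. Let $D$ be the block of $M$ on $C$.

Suppose first that $D\ge0$. Take $\alpha$ large on $U$, and take $\beta$ zero on $C$ and large elsewhere. The columns indexed by $C$ are the same in $N[\alpha,\beta]$ as in $N$, and the other columns become non-negative. By (S5), we can delete $C$ from $N[\alpha,\beta]$. The result is $(N-C)[\alpha,\beta]$, with the vectors restricted to $U-C$. Hence $N\approx N-C$.

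In general, write $D=D_1-D_2$ with $D_1,D_2\ge0$. Add a copy $C'$ of $C$, with block $D_1+D_2$ on $C'$, block $D_2$ from $C'$ to $C$, and no other new edges. By the first case, the new signed network is equivalent to $N$. On $C'\cup C$ we have
\[
\begin{pmatrix}D_1+D_2&D_2\\0&D_1-D_2\end{pmatrix}
\begin{pmatrix}I&0\\-I&I\end{pmatrix}
=
\begin{pmatrix}I&0\\-I&I\end{pmatrix}
\begin{pmatrix}D_1&D_2\\D_2&D_1\end{pmatrix}.
\]
So a change of basis of determinant $1$ on $C'\cup C$ makes the block on this set non-negative. It leaves $N-C$ unchanged, and still no edge enters $C'\cup C$. By Lemma~\ref{lem:basis} and the first case, we can delete this set.
\end{proof}

\begin{lemma}\label{lem:series}
(Same Series) Signed networks with the same walk series are equivalent.
\end{lemma}
\begin{proof}
Call a triple $(\lambda_0,M_0,\rho_0)$ on a set of inner nodes a \emph{component} if no edges join this set to the other inner nodes. Call it \emph{null} if $\lambda_0M_0^k\rho_0=0$ for all $k\ge0$. We claim that a null component can be deleted.

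Let $\Lambda$ be the set of integer row vectors in the rational span of the vectors $\lambda_0M_0^k$. Then $\lambda_0\in\Lambda$, $\Lambda M_0\subseteq\Lambda$ and $\Lambda\rho_0=0$. The quotient of the integer lattice by $\Lambda$ is torsion-free, so a basis of $\Lambda$ extends to a basis of the lattice. After negating one vector if necessary, this basis forms the rows of a matrix $Y^{-1}$ of determinant $1$.

Apply Lemma~\ref{lem:basis} with this matrix on the component and the identity elsewhere. Let $C_1$ be the nodes that correspond to the basis of $\Lambda$, and let $C_2$ be the rest of the component. Since $\lambda_0\in\Lambda$ and $\Lambda M_0\subseteq\Lambda$, no edge enters $C_2$, so we can delete it. Since $\Lambda\rho_0=0$, no edge then leaves $C_1$, so we can delete it too. This proves the claim.

Now let $N=(\sigma,\lambda,M,\rho)$ and $N_1=(\sigma_1,\lambda_1,M_1,\rho_1)$ have the same walk series. Then $\sigma=\sigma_1$ and $\lambda M^k\rho=\lambda_1M_1^k\rho_1$ for all $k$. Form the signed network with this $\sigma$ and three components
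\[
(\lambda,M,\rho),\qquad(-\lambda_1,M_1,\rho_1),\qquad(\lambda_1,M_1,\rho_1).
\]
The last two together form a null component, and deleting it gives $N$. The first two also form a null component, and deleting it gives $N_1$.
\end{proof}

\begin{lemma}\label{lem:samecore}
(Same Core) Signed networks with the same core are equivalent.
\end{lemma}
\begin{proof}
Let $q=1-\sum_{i=1}^mc_iz^i\in\Q$, where $m\ge1$. We show that $N$ is equivalent to a signed network with walk series $W(N)/q$. Attach a path $s,x_1,\dots,x_m$ of new nodes. No edge leaves the set of new nodes, so Lemma~\ref{lem:delete} applies. Then add $c_i$ times row $s$ to row $x_i$, for every $i$. This is an operation of the form $[\alpha,0]$, so the result is equivalent to $N$.

Let $w$ and $w_i$ be the walk series from $s$ to $t$ and from $x_i$ to $t$ in the result, and put $w_{m+1}=0$. The series from the old inner nodes are unchanged. Splitting walks by their first edge gives
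\[
w=W(N)+zw_1,\qquad w_i=zw_{i+1}+c_iw .
\]
Hence $w=W(N)+\sum_ic_iz^iw$, that is, $w=W(N)/q$.

If $K(N)=K(N_1)$, then by~\eqref{eq:core} there are $q,q_1\in\Q$ with $W(N)/q=W(N_1)/q_1$. Lemma~\ref{lem:series} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:totals}
(Totals from the Core) For every score $\Phi$ with (S5), the number $h^\Phi_i(N)$ depends only on $i$, the distance $d$ of $N$, and $K(N)$.
\end{lemma}
\begin{proof}
We use induction on $d$, for all such scores at once. The case $d=1$ is Lemma~\ref{lem:samecore}. Let $d\ge2$. For $i\le d-1$, we have $h^\Phi_i(N)=h^{\Phi^+}_i(N')$ by Lemma~\ref{lem:levels}, and $K(N')=K(N)$. So the inductive assumption for $\Phi^+$ applies. For $i=d$, we have $h^\Phi_d(N)=h^{\Phi^*}_0(N^*)$, which is a case just treated.
\end{proof}

Let $F$ satisfy the five axioms, and let $\Phi$ be its score. Put $h(i,j,K)=h^\Phi_i(N)$ for any network $N$ of distance $i+j$ and core $K$. By Lemmas~\ref{lem:core} and~\ref{lem:totals}, this defines $h$ on its whole domain. Since $\Phi=\Phi^*$, we have $h(i,j,K)=h(j,i,K)$. Theorem~\ref{thm:main} now gives~\eqref{eq:class} for $b=\one^s$ with $s\ne t$.

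For $b=\one^t$, delete the outgoing edges of $t$, and apply Reachability to $V-\{t\}$. This gives~\eqref{eq:class}, where $c_t$ is the centrality of $t$ with unit weight in the graph with one node and no edges. General weights follow from~\eqref{eq:linear}. In any representation~\eqref{eq:class}, the parameters must take the values just described, so they are unique.

\subsection{Target Proxy and Direct Link Domination}

For (a), suppose that $F$ satisfies Target Proxy. Then $\Phi_v(N^+)=\Phi_v(N)$ by Lemma~\ref{lem:proxy}, and $K(N^+)=K(N)$. So $h(i,j+1,K)=h(i,j,K)$. By the symmetry of $h$, also $h(i+1,j,K)=h(i,j,K)$. Hence $h(i,j,K)$ is a function $g(K)$ of the core alone. Applying Target Proxy and No Target Outlet to a single edge $(t,t^+)$ with source $t$ gives $c_t=g(1)$. Since $K_{t,t}(G)=1$, we obtain~\eqref{eq:g}.

Conversely, let $F$ be given by~\eqref{eq:g}, and let $(p,t)$ be as in Target Proxy. Ignore the outgoing edges of the target in both graphs, as they affect neither cores nor shortest paths. For $s\ne t$, walks from $s$ to $t$ are then exactly the walks from $s$ to $p$ followed by $(p,t)$. So shortest paths correspond, and the two walk series differ by the factor $z$. The cores are equal, and Target Proxy holds.

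For (b), suppose that $g(K)=g(K(0))$ for all $K$. Then~\eqref{eq:g} depends only on the shortest paths, and Direct Link Domination deletes an edge that lies on none of them. Conversely, assume Direct Link Domination. By Lemma~\ref{lem:core}, each $K\in\K$ is the core of a graph in $\G_t$ with $\dist_{s,t}(G)=1$. Delete the outgoing edges of $s$ that do not end at $t$. The core becomes $K(0)$, while the centrality of $t$ for $b=\one^s$ is unchanged. Hence $g(K)=g(K(0))$. This completes the proof of Theorem~\ref{thm:class}.

\section{Proof of Theorem~\ref{thm:locality}}\label{app:locality}

The second statement follows from Lemma~\ref{lem:loops}. For the first, let $F$ satisfy Locality, Additivity, Node Redirect and Symmetry. Throughout, the weights are $\one^s$, where $s\ne t$.

By Additivity, all centralities vanish when all weights are zero. So by Locality, attaching a graph from $\G_t$ with zero weights at $t$ changes no centrality, and the new nodes get zero.

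Call a graph \emph{trim} if every node is reachable from $s$ and can reach $t$. Merging twins preserves trimness. In a trim graph, merging an inner node into an in-twin other than $s$ is additive: reverse the graph, apply Node Redirect, and reverse it back.

\begin{lemma}\label{lem:unfold}
(Unfolding) Let $G\in\G_t$ be acyclic. Let $H$ consist of internally disjoint paths from $s$ to $t$, called \emph{branches}, with one branch copying each path from $s$ to $t$ in $G$. Then $F^t_v(G,\one^s)$ is the total centrality of the copies of $v$ in $H$.
\end{lemma}
\begin{proof}
Process the nodes other than $t$ in topological order. Replace each node that has incoming edges by out-twins, one for each such edge. In the case of $s$, keep one more twin, without incoming edges, which retains the name and the weight. In the resulting graph, the nodes other than $t$ form a forest of out-trees, and $s$ is a root. The trees that do not contain $s$ have zero weights and meet the rest only at $t$. So their nodes have centrality zero, and we can remove them.

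The graph is now trim. Process its inner nodes in reverse topological order. Replace each of them by in-twins, one for each outgoing edge. The graph stays trim, and the result is $H$. Each replacement is undone by additive merges, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:long}
(Long Branch) Inner nodes of a branch of $H$ that is not shortest have centrality zero.
\end{lemma}
\begin{proof}
Let $p$ be a shortest branch, of length $d$. Let $q$ be a branch of length $\ell>d$, and let $v$ be an inner node of $q$. For $n\ge1$, build a graph $H_n$ from $H$ as follows. Add $n$ new branches of length $\ell$. Add a node $t'$ with $n$ cycles of length $\ell-d$ that meet only at $t'$. Finally, in every cycle and in every branch other than $p$, replace the last edge by two edges, one ending at $t$ and one at $t'$. The graph $H_n$ is trim.

We collapse $H_n$ by additive merges in three stages.
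\begin{itemize}
\item For $i=1,\dots,d-1$ in turn, the nodes at position $i$ of the new branches are in-twins of the node at position $i$ of $p$. Merge them into that node. The nodes at position $d$ of the new branches are then in-twins. Merge them into one node $y$.
\item Now $y$ and $t'$ each start $n$ paths of length $\ell-d$ whose last edges are doubled. Pair these paths. In each pair, merge the corresponding intermediate nodes as out-twins, going from the last to the first. Then $y$ is an out-twin of $t'$, and we merge it into $t'$.
\item The last edge of $p$ is now doubled as well, so $t'$ is an in-twin of $t$. Merge it into $t$.
\end{itemize}
The result is $H$ with $n$ cycles attached at $t$. No inner node of $q$ took part in a merge. Hence $v$ has the same centrality in $H_n$ as in $H$, and the two graphs have the same total centrality.

In $H_n$, the branch $q$ can be swapped with any new branch by an automorphism that fixes $s$ and $t$. By Lemma~\ref{lem:anon},
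\[
(n+1)\,F^t_v(H,\one^s)\le\sum_{u}F^t_u(H,\one^s).
\]
As $n$ is arbitrary, $F^t_v(H,\one^s)=0$.
\end{proof}

By Lemma~\ref{lem:anon}, inner nodes at the same position on different shortest branches of $H$ have equal centralities. An inner node $v\in L_i$ of $G$ has exactly $\sigma_{s,t}(G,v)$ copies on shortest branches, all at position $i$. A node outside the shortest paths has no such copy. Together with Lemmas~\ref{lem:unfold} and~\ref{lem:long}, this shows that $F$ is geodesic on $(G,s,t)$, and completes the proof of Theorem~\ref{thm:locality}.

\end{document}
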